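# Peak control versus energy in transport to a singular covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control that steers a linear stochastic system to a degenerate Gaussian law at time $T$ must become unbounded. We ask how slowly it can do so. We treat controllable systems with constant or real-analytic coefficients, in which the noise enters through the control channels. With $\tau=\log\frac{T}{T-t}$, the least possible pathwise growth is of order $\sqrt{2\log\tau/(T-t)}$, in the sense of an upper limit. The Schrödinger bridge has this order with an explicit constant $\beta$, but nonlinear controls reach exactly the same law with a constant at most $\beta/2+\varepsilon$. We determine the energy that such a reduction costs. Among controls whose expected energy up to time $t$ exceeds that of the bridge by at most $O(\tau^a)$, the infimum of the constant is $\beta\sqrt{1-a}$ for $0\le a\le\frac12$. For $\frac12<a\le1$ it is the value of a deterministic game. This value is at most $\frac\beta2(\sqrt a+\sqrt{1-a})$, with equality under an explicit necessary and sufficient condition that every target of corank one satisfies. For a single input or a target of corank one, no linear control improves on the bridge.

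## I. Introduction

Schrödinger's question about the most likely evolution between two observed marginals [2] can be read as a minimum-energy steering problem [3], [4]. For linear dynamics and nondegenerate Gaussian marginals, the answer is a linear feedback known in closed form [5]. Point targets were treated in [6], [7]. Ciccone, Chen, Georgiou and Pavon [1] extended the closed form to singular covariance matrices. They pointed out that every control reaching such a target has infinite energy and is unbounded near the final time.

Actuators are limited in amplitude, so it is natural to ask how fast the control must grow along a sample path, and whether the bridge is the gentlest choice. The closest result known to us is the law of the iterated logarithm of Barczy and Pap [8] for a one-parameter family of scalar linear feedbacks. Other pinning drifts are studied in [9]. Seidman [10] found the blow-up rate of deterministic controls on short horizons. Stochastic terminal constraints with integral criteria are studied in [11], [12]. We know of no earlier sharp pathwise bound that holds for all adapted controls.

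This paper gives such a bound for controllable systems with analytic coefficients, together with its exact dependence on the energy allowed (Theorem 2). The bridge never has the smallest peak. Its constant can be halved, up to an arbitrarily small error, and a reduction by the factor $\sqrt{1-a}$ costs extra energy $\tau^{a+o(1)}$ when $a\le\frac12$. For a single input or a target of corank one, any reduction requires a nonlinear control (Theorem 3).

Two ideas behind the proofs are classical. Laws of the iterated logarithm reduce to disturbances of unit energy, as in Strassen's theorem [13]. Controlled small-noise escape problems lead to differential games, as in Dupuis and Kushner [14].

Section II discusses the Brownian bridge, and Section III recalls the result of [1]. Section IV states the problem and Section V solves it. Section VI works out an example, and Section VII lists what remains open. Three proofs are placed in the Appendix.

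## II. The Brownian Bridge

Consider the scalar system $dX_t=u_t\,dt+dW_t$ on $[0,1)$, with $X_0=0$ and target $X_1=0$. For $\alpha>\frac12$ the feedback $u_t=-\alpha X_t/(1-t)$ reaches the target, and by [8, Theorem 3.2]

$$\limsup_{t\nearrow1}\frac{\sqrt{1-t}\,|u_t|}{\sqrt{2\log\log\frac1{1-t}}}=\frac{\alpha}{\sqrt{2\alpha-1}}\quad\text{a.s.}$$

The smallest value is $1$, attained by the Brownian bridge $\alpha=1$.

A heuristic, not used later, suggests that one can do better. In the time $\tau=-\log(1-t)$, the process $Y=X/\sqrt{1-t}$ has unit noise and drift $Y/2+\sqrt{1-t}\,u$. Under the relay $\sqrt{1-t}\,u=-c\operatorname{sgn}Y$, it moves in the potential $c|y|-y^2/4$ and escapes at a rate of about $e^{-2c^2}$. For $c=\gamma\sqrt{2\log\tau}$ this rate is $\tau^{-4\gamma^2}$, which is integrable once $\gamma>\frac12$. We shall prove that $\frac12$ is the true threshold.

## III. Review of Previous Results

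Let $W$ be an $m$-dimensional Wiener process on $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$, and consider

$$d\zeta_t=A(t)\zeta_t\,dt+B(t)(u_t\,dt+dW_t),\qquad \zeta_t\in\mathbb R^n,\tag{1}$$

where $\zeta_0\sim\mathcal N(0,\Sigma_0)$ is $\mathcal F_0$-measurable and $\Sigma_0\succeq0$. The target is $\mathcal N(0,\Sigma_T)$, of corank $k:=\dim\ker\Sigma_T\ge1$. A prime denotes transposition, and $\Phi$ is the transition matrix of $A$.

**Assumption 1.** $A$ and $B$ are real analytic on $[0,T]$, for instance constant, and the reachability Gramian of every subinterval is nonsingular.

This assumption is in force throughout.

**Definition 1.** A progressively measurable control is *admissible* if $J_t(u):=\mathbb E\int_0^t|u|^2<\infty$ for all $t<T$. It is *feasible* if, in addition, $\zeta_t\to\mathcal N(0,\Sigma_T)$ in law as $t\nearrow T$.

**Theorem 1** ([1, Propositions 3 and 4, Theorem 2 and its proof]). *There are continuous symmetric matrix functions $\Pi$ on $[0,T)$ and $H$ on $(0,T]$ such that*

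$$\dot\Pi=-\Pi A-A'\Pi+\Pi BB'\Pi$$

*and the feedback $\hat u=-B'\Pi\zeta$ is feasible. Its state covariance satisfies $\Sigma(t)\to\Sigma_T$, and $\Sigma^{-1}=\Pi+H$ on $(0,T)$.*

We call $\hat u$ the *bridge*. In [1], $\Pi$ and $H$ are written $Q^{-1}$ and $P^{-1}$. An invertible $\Sigma_0$ corresponds to empty null blocks there. We use Theorem 1 only to locate the bridge among all controls.

## IV. Problem Statement

Choose coordinates in which $\Sigma_T=\operatorname{diag}(\Sigma_+,0)$ with $\Sigma_+\succ0$, and partition

$$\Phi(T,t)\zeta_t=\begin{bmatrix}R_t\\ Z_t\end{bmatrix},\qquad 
B_T(t):=\Phi(T,t)B(t)=\begin{bmatrix}F_R(t)\\ F(t)\end{bmatrix},$$

$$M(t):=\int_t^TB_TB_T'=\begin{bmatrix}M_{RR}&M_{RZ}\\ M_{ZR}&G\end{bmatrix}.$$

Then $Z_t\in\mathbb R^k$ and $dZ=F(u\,dt+dW)$. Feasibility forces $Z_t\to0$ in probability.

The rows of $F$ are linearly independent analytic functions. Choose a basis of their span adapted to the order of vanishing at $T$. With $s=T-t$, this gives an invertible matrix $U$ and integers $1\le r_1\le\dots\le r_k=:r$ such that

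$$UF(t)=\operatorname{diag}(s^{r_i-1})\,(F_0+O(s)),\tag{2}$$

where rows of $F_0$ with the same $r_i$ are linearly independent. Put

$$\Lambda_0=\operatorname{diag}(r_i-\tfrac12),\qquad G_0=\int_0^\infty e^{-\Lambda_0\sigma}F_0F_0'e^{-\Lambda_0\sigma}d\sigma\succ0,$$

and let $\Lambda=G_0^{-1/2}\Lambda_0G_0^{1/2}$ and $b=G_0^{-1/2}F_0$. The Lyapunov equation for $G_0$ gives

$$\Lambda+\Lambda'=bb',\qquad\text{and clearly}\quad \|e^{-\Lambda\sigma}\|\le Ce^{-\sigma/2}\quad(\sigma\ge0).\tag{3}$$

Here and below $C$ is a deterministic constant that may change from line to line. Define

$$\kappa:=\operatorname{trace}bb'=\sum_i(2r_i-1),\qquad \beta:=\|b\|=\lim_{t\nearrow T}\|sF'G^{-1}F\|^{1/2}.\tag{4}$$

The limit is verified at the start of Section V. When $k=n$, $\kappa$ is the familiar small-time exponent of the determinant of the Gramian; see for example [15].

**Definition 2.** Let $\tau=\log\frac T{T-t}$ and $\ell_\tau=\sqrt{2\log\tau}$. The *peak* of a control is the random variable

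$$\gamma(u):=\operatorname*{ess\,lim\,sup}_{t\nearrow T}\frac{\sqrt{T-t}\,|u_t|}{\ell_\tau},$$

where Lebesgue-null sets of times are ignored. For $0\le a\le1$, the class $\mathcal U_a$ consists of the feasible controls with $J_t(u)\le\kappa\tau+O(\tau^a)$ as $t\nearrow T$.

We shall see that $J_t(\hat u)=\kappa\tau+O(1)$. Thus $\tau^a$ bounds the energy spent in excess of the bridge.

**Problem 1.** Find the smallest peak that can be approached by feasible controls, and by controls in each class $\mathcal U_a$.

## V. Main Results

We work in the time $\tau\in[0,\infty)$. For any input write $\bar u_\tau=\sqrt s\,u_t$, so that $|u|^2dt=|\bar u|^2d\tau$. The process defined by $d\bar W=dW/\sqrt s$ is a Wiener process in $\tau$.

Let $D=G_0^{-1/2}s^{-\Lambda_0}U$ and $Y=DZ$. By (2),

$$b_\tau:=\sqrt s\,DF=b+O(e^{-\tau}),\qquad DGD'=I+O(e^{-\tau}).$$

Hence $sF'G^{-1}F=b'b+O(e^{-\tau})$, and $\sqrt s\,F'G^{-1}Z=K_\tau Y$ with $K_\tau=b'+O(e^{-\tau})$. We parametrize controls by

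$$v:=u+F'G^{-1}Z,\qquad\text{that is,}\qquad \bar v=\bar u+K_\tau Y.$$

Then

$$dY=\Lambda Y\,d\tau+b_\tau(\bar u\,d\tau+d\bar W)=(\Lambda-b_\tau K_\tau)Y\,d\tau+b_\tau(\bar v\,d\tau+d\bar W).\tag{5}$$

By (3), $\Lambda-b_\tau K_\tau=-\Lambda'+O(e^{-\tau})$, so the second form of (5) is exponentially stable.

For the other coordinates put $\tilde R=R-M_{RZ}G^{-1}Z$ and $\tilde F=F_R-M_{RZ}G^{-1}F$. We have $\frac d{dt}(M_{RZ}G^{-1})=-\tilde FF'G^{-1}$ and $\|M_{RZ}G^{-1/2}\|^2\le\|M_{RR}\|\le Cs$. It follows that

$$d\tilde R=\tilde F(v\,dt+dW),\qquad |R-\tilde R|+|Z|\le C\sqrt s\,|Y|.\tag{6}$$

The same bound shows that the meromorphic function $\tilde F$ is bounded, hence analytic on $[0,T]$. Its rows are linearly independent, because $\int_t^T\tilde F\tilde F'$ equals the Schur complement $S(t):=M_{RR}-M_{RZ}G^{-1}M_{ZR}\succ0$.

We compare $Y$ with the constant-coefficient processes

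$$\Psi_\tau=\int_0^\tau e^{-\Lambda'(\tau-\sigma)}b\,d\bar W_\sigma,\qquad \tilde Y_\tau=\Psi_\tau+\int_0^\tau e^{-\Lambda'(\tau-\sigma)}b\,\bar v_\sigma\,d\sigma.\tag{7}$$

The covariance of $\Psi_\tau$ is $I-e^{-\Lambda'\tau}e^{-\Lambda\tau}$. Gaussian tail bounds and the Borel–Cantelli lemma give, almost surely and for each fixed $h\in(0,1]$,

$$\limsup_{\tau\to\infty}\frac{|\Psi_\tau|}{\ell_\tau}\le1,\qquad 
\limsup_{\tau\to\infty}\sup_{0\le\sigma\le h}\frac{|\bar W_{\tau+\sigma}-\bar W_\tau|+|\Psi_{\tau+\sigma}-\Psi_\tau|}{\ell_\tau}\le C\sqrt h.\tag{8}$$

**Proposition 1.** *Let $u$ be admissible.*

*(i) If $\int_0^\tau|\bar v|^2$ grows at most polynomially a.s., then so does $Y$. Moreover $Y-\tilde Y\to0$ and $\bar u-(\bar v-b'\tilde Y)\to0$ a.s.*

*(ii) If $u$ is feasible, then a.s. on the event $\{\int_0^T|u|\,dt<\infty\}$,*

$$Y_\tau=-\int_\tau^\infty e^{-\Lambda(\sigma-\tau)}b_\sigma(\bar u_\sigma\,d\sigma+d\bar W_\sigma).\tag{9}$$

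*(iii) We have*

$$J_t(u)=\kappa\tau+\mathbb E\int_0^\tau|\bar v|^2-\mathbb E[Z_t'G^{-1}Z_t]+O(1).\tag{10}$$

*A feasible $u$ belongs to $\mathcal U_a$ if and only if $\mathbb E\int_0^\tau|\bar v|^2=O(\tau^a)$.*

The proof is in the Appendix.

On the scale $\ell_\tau$, the noise acts as an opponent with a finite energy budget. This leads to the deterministic system

$$\dot y=\Lambda y+b(u+w),\qquad y(0)=y_0,\tag{11}$$

on $[0,\infty)$. For $u\in L^\infty$ and $w\in L^2$, the solution is bounded exactly when

$$\mathcal M(y_0,u,w):=y_0+\int_0^\infty e^{-\Lambda\sigma}b(u+w)\,d\sigma$$

vanishes. In that case $|y|\le C(\|u\|_\infty+\|w\|_2)$.

Following Elliott and Kalton [16], call a map $w\mapsto u[w]$ *nonanticipating* if, for every $\sigma$, disturbances that agree a.e. on $[0,\sigma]$ receive responses that agree a.e. on $[0,\sigma]$.

**Definition 3.** A *strategy of amplitude $c$ for $(y_0,q)$* is a nonanticipating map on $\{\|w\|_2\le q\}$ such that $\|u[w]\|_\infty\le c$ and $\mathcal M(y_0,u[w],w)=0$ for all such $w$. The *value* $V(x,q)$ is the infimum of the $c$ for which such a strategy exists for every $|y_0|\le x$.

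**Proposition 2.** *$V$ is continuous on $[0,\infty)^2$. With $\nu:=V(1,0)$,*

$$\tfrac12\sqrt{2r-1}\,(x+q)\le\nu(x+q)\le V(x,q)\le\tfrac\beta2(x+q).\tag{12}$$

*For $(x,q)\neq(0,0)$, the last inequality is an equality if and only if $\beta^2=2r-1$.*

*Proof.* $V$ is nondecreasing in each variable and positively homogeneous. It is also subadditive: split $y_0$ and $w$ in fixed proportions and add the responses. Continuity will therefore follow from the upper bound.

For that bound we may assume $x>0$. Fix $\rho_*>x+q$ and use the Lipschitz feedback

$$u=-\frac{\rho_*}{2}\,\frac{b'y}{\max(|y|,x)},\qquad |u|\le\frac{\beta\rho_*}2.\tag{13}$$

Let $\rho=|y|$ and $g=(\rho_*-\rho)b'y/\rho$. While $\rho>x$, equation (3) gives

$$\frac d{d\sigma}(\rho_*-\rho)^2=|g|^2-2g'w\ge-|w|^2.$$

To move $\rho$ from $x$ to $\rho_*$, the disturbance would need energy at least $(\rho_*-x)^2>q^2$. So $|y|<\rho_*$ forever, which proves the upper bound.

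For a unit vector $p$ put $\phi_p(\sigma)=b'e^{-\Lambda'\sigma}p$. By (3), $\|\phi_p\|_2=1$. The null-controllable set $\{\int_0^\infty e^{-\Lambda\sigma}bu:\|u\|_\infty\le1\}$ (cf. [17]) is compact, convex and symmetric, with support function $\|\phi_p\|_1$. Hence

$$1/\nu=\min_{|p|=1}\|\phi_p\|_1.\tag{14}$$

For $y_0=xp$ and $w=q\phi_p$, the equation $p'\mathcal M=0$ forces $x+q\le c\|\phi_p\|_1$. This gives the middle inequality. An eigenvector of $\Lambda'$ with eigenvalue $r-\frac12$ has $|b'p|^2=2r-1$ and $\|\phi_p\|_1=2/\sqrt{2r-1}$. This gives the first inequality, and also equality throughout when $\beta^2=2r-1$.

Now let $\beta^2>2r-1$. We first show that $\nu<\beta/2$. Take a minimizer $p$ in (14) and put $\varrho(\sigma)=|e^{-\Lambda'\sigma}p|$. Then $-2\varrho\dot\varrho=|\phi_p|^2\le\beta\varrho|\phi_p|$, so $|\phi_p|\ge-2\dot\varrho/\beta$. The right side has integral $2/\beta$.

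If $\nu=\beta/2$, equality therefore holds everywhere, and the continuous function $|\phi_p|/\varrho$ takes only the values $0$ and $\beta$. It must equal $\beta$, whence $\varrho=e^{-\beta^2\sigma/2}$. This is impossible, since $\Lambda'$ is diagonalizable with eigenvalues at most $r-\frac12<\beta^2/2$.

This settles the case $q=0$. For $0<\varepsilon<q$ put $\rho_1=x+\sqrt{q^2-\varepsilon^2}$. Use (13), with $x$ and $\rho_*$ slightly above $x$ and $\rho_1$, until the disturbance has spent the energy $q^2-\varepsilon^2$. Then switch to a strategy for the current state and the budget $\varepsilon$. By subadditivity,

$$V(x,q)\le\max\{\beta\rho_1/2,\ \nu\rho_1+\beta\varepsilon/2\}.$$

For small $\varepsilon$ this is less than $\beta(x+q)/2$. ∎

**Remark 1.** At $|y|=\rho_*$, the feedback (13) is half of the minimum-energy feedback $-b'y$. The factor $\frac12$ is the classical lower gain margin of linear-quadratic regulators [18].

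Below the value, finitely many disturbances already defeat every response.

**Proposition 3.** *Let $0\le c<V(x,q)$. There are $|y_0|\le x$, $\eta>0$ and a finite set $\mathcal W\subset\{\|w\|_2\le q\}$ with the following property. Every nonanticipating map on $\mathcal W$ with $\|u[w]\|_\infty\le c$ satisfies*

$$\max_{w\in\mathcal W}|\mathcal M(y,u[w],w)|\ge4\eta\qquad\text{whenever }|y-y_0|\le\eta.$$

*If $x=0$, this holds for all $y\in\mathbb R^k$.*

*Proof.* Choose $y_0$ for which no strategy of amplitude $c$ exists. Consider the product, over all $\|w\|_2\le q$, of copies of the weak-$*$ compact ball $\{\|u\|_\infty\le c\}$. For a finite $\mathcal W$ and $\eta>0$, consider the elements that are nonanticipating on $\mathcal W$ and satisfy $|\mathcal M(y_0,u[w],w)|\le5\eta$ there.

These sets are closed and directed downward, and their intersection is empty. By compactness one of them is empty, which proves the first claim.

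For the second, enlarge $\mathcal W$ so that $\mathcal W=-\mathcal W$. The map $u^\circ[w]=\frac12(u[w]-u[-w])$ is nonanticipating and bounded by $c$, and

$$2\mathcal M(0,u^\circ[w],w)=\mathcal M(y,u[w],w)-\mathcal M(y,u[-w],-w).$$

Apply the first claim to $u^\circ$. ∎

We now show that Problem 1 is solved by

$$\Gamma(a):=\max\Big\{\beta\sqrt{1-a},\ V\big(\sqrt{1-a},\sqrt a\big)\Big\}.\tag{15}$$

The formula has a simple meaning. By time $\tau$, the process $\Psi$ makes about $\tau^{1-x^2}$ excursions to the level $x\ell_\tau$. With extra energy $\tau^a$, a control must leave most of those with $x<\sqrt{1-a}$ unopposed. From that level, the noise can still supply a disturbance of energy $a$.

**Proposition 4.** *Every $u\in\mathcal U_a$ satisfies $\gamma(u)\ge\Gamma(a)$ a.s. Every feasible $u$ satisfies $\gamma(u)\ge\Gamma(1)$ a.s.*

*Proof. Step 1: unopposed excursions.* Let $a<1$, $u\in\mathcal U_a$, $|y_0|^2<1-a$ and $\eta>0$. We claim the following for every sufficiently large integer $L$. Almost surely, for all large $N=2^i$, at least $N^a$ times $j\in L\mathbb N\cap[N,2N)$ satisfy

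$$|\Psi_j/\ell_j-y_0|\le\eta/2,\qquad \sup_{[j,j+1]}|\tilde Y-\Psi|\le1,\qquad\int_j^{j+1}|\bar v|^2\le1.\tag{16}$$

Pick $a<a_1<a_2<1-|y_0|^2$. By Proposition 1(iii), Markov's inequality and Borel–Cantelli, $\int_0^{2N}|\bar v|^2=O(N^{a_1})$ a.s. By (7) and Young's inequality, $\sum_{j<2N}\sup_{[j,j+1]}|\tilde Y-\Psi|^2$ obeys the same bound. So only $O(N^{a_1})$ integers $j<2N$ violate one of the last two conditions.

The vectors $g_j=\Psi_j-e^{-\Lambda'L}\Psi_{j-L}$, $j\in L\mathbb N$, are i.i.d. Gaussian, and their covariance tends to $I$ as $L\to\infty$. For large $L$, (8) gives $|\Psi_j-g_j|\le\eta\ell_j/4$ eventually. Also $\mathbb P(|g_j-\ell_jy_0|\le1)\ge j^{a_2-1}$ for large $j$.

The expected number of these independent events in $[N,2N)$ is at least a constant times $N^{a_2}$. By Chebyshev's inequality and Borel–Cantelli, eventually at least half the expected number occur. The claim follows.

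*Step 2: the bound $\beta\sqrt{1-a}$.* Take $y_0$ with $|b'y_0|=\beta|y_0|$, and fix $h\in(0,1]$. If $j$ satisfies (16), then $|\bar v|\le h^{-1/2}$ on a subset of $[j,j+h]$ of positive measure. On that subset, Proposition 1(i) and (8) give

$$|\bar u_\tau|/\ell_\tau\ge\beta|y_0|-C\eta-C\sqrt h-o(1).$$

Let $\eta,h\to0$ and $|y_0|\to\sqrt{1-a}$ along sequences. By (12), this also completes the case $a=0$.

*Step 3: the bound by the value.* Let $a>0$. If $a=1$, assume only that $u$ is feasible. Let $0<c<V(\sqrt{1-a},\sqrt a)$ and $\Omega_c=\{\gamma(u)<c\}$. We must show that $\mathbb P(\Omega_c)=0$.

By continuity, $c<V(x,q)$ for some $q<\sqrt a$ and some $x<\sqrt{1-a}$, where we take $x=0$ if $a=1$. Let $y_0,\eta,\mathcal W$ be as in Proposition 3. By (9) and Gaussian tail bounds, there is a deterministic $C_1$ such that, a.s. on $\Omega_c$, $|Y_j|\le C_1\ell_j$ for all large integers $j$.

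Let $\mathcal D$ be the ball $|y-y_0|\le\eta$ if $a<1$, and the ball $|y|\le C_1$ if $a=1$. Put $\mathcal A_j=\{Y_j/\ell_j\in\mathcal D\}$. Choose $L$ so large that Step 1 applies when $a<1$, and that

$$C_1\|e^{-\Lambda L}\|<\eta,\qquad\Big|\int_L^\infty e^{-\Lambda\sigma}bw\,d\sigma\Big|\le\eta\quad(w\in\mathcal W).$$

Then

$$\sum_{j\in L\mathbb N}j^{-a}\mathbf 1_{\mathcal A_j}=\infty\quad\text{a.s. on }\Omega_c.\tag{17}$$

For $a<1$ this follows from Step 1 and Proposition 1(i). For $a=1$, the event $\mathcal A_j$ occurs for all large $j$.

Let $U_j(\sigma)=\bar u_{j+\sigma}/\ell_j$ when $\sigma\le L$ and this vector has norm at most $c$. Let $U_j(\sigma)=0$ otherwise. Define

$$\Xi_j=\frac{Y_j}{\ell_j}+\int_0^Le^{-\Lambda\sigma}b_{j+\sigma}\Big(U_j(\sigma)\,d\sigma+\frac{d\bar W_{j+\sigma}}{\ell_j}\Big),\qquad\mathcal B_j=\{|\Xi_j|\ge\eta\}\in\mathcal F_{j+L}.$$

On $\Omega_c$ the truncation is eventually inactive, so $\Xi_j=e^{-\Lambda L}Y_{j+L}/\ell_j$ by (5). Hence only finitely many $\mathcal B_j$ occur on $\Omega_c$. We shall prove that, for some $\delta>0$ and all large $j$,

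$$\mathbb P(\mathcal B_j\mid\mathcal F_j)\ge\delta j^{-a}\quad\text{on }\mathcal A_j.\tag{18}$$

Then (17) and Lévy's conditional Borel–Cantelli lemma show that infinitely many $\mathcal B_j$ occur a.s. on $\Omega_c$. Thus $\mathbb P(\Omega_c)=0$.

To prove (18), take any $E\in\mathcal F_j$ with $E\subset\mathcal A_j$ and $\mathbb P(E)>0$. For $w\in\mathcal W$, let $\mathbb P_w$ have the density

$$\mathcal E_w=\exp\Big(\ell_j\int_0^Lw'\,d\bar W_{j+\sigma}-\frac{\ell_j^2}2\int_0^L|w|^2\Big)$$

with respect to $\mathbb P(\cdot\mid E)$. If two disturbances agree on $[0,\sigma]$, their measures agree on $\mathcal F_{j+\sigma}$. Therefore $u[w](\sigma):=\mathbb E_wU_j(\sigma)$ is nonanticipating and bounded by $c$. The point $y=\mathbb E_w[Y_j/\ell_j]$ lies in $\mathcal D$ and does not depend on $w$. By Girsanov's theorem,

$$|\mathbb E_w\Xi_j-\mathcal M(y,u[w],w)|\le\eta+Ce^{-j},\qquad\mathbb E_w|\Xi_j|^2\le C.$$

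For large $j$, Proposition 3 now gives a $w$ with $\mathbb E_w|\Xi_j|\ge2\eta$. The Cauchy–Schwarz inequality yields $\mathbb P_w(\mathcal B_j)\ge\eta^2/C$.

Choose $\lambda>1$ with $\lambda q^2\le a$. Since $\|\mathcal E_w\|_\lambda\le j^{(\lambda-1)q^2}$, Hölder's inequality gives

$$\eta^2/C\le j^{(\lambda-1)q^2}\,\mathbb P(\mathcal B_j\mid E)^{(\lambda-1)/\lambda}.$$

The constants do not depend on $E$ or $j$, so (18) follows. ∎

**Proposition 5.** *For each $a\in[0,1]$ and $\varepsilon>0$ there is $u\in\mathcal U_a$, adapted to $(\zeta_0,W)$, with $\gamma(u)\le\Gamma(a)+\varepsilon$ a.s.*

*Proof. Step 1: a strategy that waits.* Choose $x>\sqrt{1-a}$, $q>\sqrt a$ and $c$ such that

$$\max\{\beta x,V(x,q)\}<c<\Gamma(a)+\varepsilon/2.$$

Let $\|w\|_2^2\le x^2+q^2$ and start (11) from $0$. Use $u=-b'y$ until $w$ has spent the energy $x^2$. During this phase $\frac d{d\sigma}|y|^2=-|b'y|^2+2w'b'y\le|w|^2$, so $|y|\le x$ and $|u|\le c$. Then switch to a strategy of amplitude $c$ for the current state and the budget $q$.

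Write $y[w]$ for the trajectory, and put $v[w]=u[w]+b'y[w]$. Then

$$\dot y=-\Lambda'y+b(v+w),\qquad|v-b'y|\le c,\qquad|y|+|v|\le C,\tag{19}$$

and $v[w]=0$ if $\|w\|_2<x$. For larger disturbances, define $v[w]$ by cutting $w$ off when its energy reaches $x^2+q^2$. The map $v[\cdot]$ stays nonanticipating and bounded.

*Step 2: playing the strategy against the noise.* Work on an auxiliary space with a measure $\mathbb P^0$, whose filtration is generated by $\zeta_0$ and an independent Wiener process $W^0$. Fix integers $1/h$ and $L\ge3$. Define the delayed difference quotient

$$w^h(\tau)=(\bar W^0_{ih}-\bar W^0_{(i-1)h})/h,\qquad ih\le\tau<(i+1)h.$$

For $j\in\{L,2L,\dots\}$ and $\sigma<2L$, let $w_j(\sigma)$ be $w^h(j+\sigma)/\ell_j$ with each coordinate rounded toward zero to a multiple of $h$. Put $w_j(\sigma)=0$ for $\sigma\ge2L$. Let $\chi_j$ be the tent function of height one on $[j,j+2L]$, so that $\sum_j\chi_j=1$ on $[2L,\infty)$. Set

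$$\bar v^0_\tau=\sum_j\chi_j(\tau)\,\ell_j\,v[w_j](\tau-j).$$

Each $w_j$ takes countably many values, and its value on a sampling interval is known at the start of that interval. So $v^0$ has a progressively measurable version, although no regularity of the strategy was assumed. Also $|\bar v^0_\tau|\le C\ell_\tau$ for $\tau\ge L$, and $\bar v^0_\tau=0$ before.

The variable $\ell_j^2\|w_j\|_2^2$ is bounded by a chi-square variable with $2Lm/h$ degrees of freedom. Hence $\mathbb P^0(\|w_j\|_2\ge z)\le j^{-z^2+o(1)}$ for each $z>0$. Taking $z=x$ gives $\mathbb E^0|\bar v^0_\tau|^2\le\tau^{-x^2+o(1)}$, and so

$$\mathbb E^0\int_0^\tau|\bar v^0|^2=O(\tau^a).\tag{20}$$

Taking $z^2=x^2+q^2>1$ shows that, a.s., (19) applies to $w_j$ for all large $j$.

For large $\tau$ put $\hat Y_\tau=\sum_j\chi_j(\tau)\ell_j\,y[w_j](\tau-j)$. By (19), the rounding, and $|\dot\chi_j|\le1/L$,

$$|\bar v^0-b'\hat Y|\le c\,\ell_\tau,\qquad\Big|\frac{d\hat Y}{d\tau}+\Lambda'\hat Y-b(\bar v^0+w^h)\Big|\le C\Big(h+\frac1L\Big)\ell_\tau,$$

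with $C$ independent of $h$ and $L$. By (8), eventually $|\bar W^0_\tau-\int_h^\tau w^h|\le C\sqrt h\,\ell_\tau$.

Let $\tilde Y^0$ be the process (7) built from $v^0$ and $W^0$. Variation of constants and integration by parts give $\limsup|\tilde Y^0-\hat Y|/\ell_\tau\le C(\sqrt h+1/L)$. For small $h$ and large $L$ we obtain

$$\operatorname*{ess\,lim\,sup}_{\tau\to\infty}\frac{|\bar v^0-b'\tilde Y^0|}{\ell_\tau}\le\Gamma(a)+\varepsilon\quad\text{a.s.}\tag{21}$$

If $\Sigma_T=0$, take $v=v^0$. Proposition 1 and (6) then finish the proof.

*Step 3: restoring the terminal law.* If $\Sigma_T\ne0$, the nonlinear term distorts the law of the remaining coordinates. We correct this exactly. Let $I_i$ be the interval of times $t$ with $\tau\in[i,i+1)$.

Let $\Theta$ be a linear function of $\int_{I_0}\tilde F\,dW^0$ with law $\mathcal N(0,2\Sigma_+)$. Redefine $v^0$ on $I_1$ as the input of least $L^2$ norm such that

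$$\int_{I_1}\tilde Fv^0\,dt=\Theta-\tilde R_0-\int_{I_0}\tilde F\,dW^0.$$

This affects neither (20) nor (21). Since $L\ge3$, the later values of $v^0$ do not involve the noise on $I_0$. Hence

$$X:=\tilde R_0+\int_0^T\tilde F(v^0dt+dW^0)=\Theta+\Delta,$$

with $\zeta_0$, $\Theta$ and $\Delta$ independent.

In the norm defined by $\Sigma_+^{-1}$ we have $\frac14|z-\Delta|^2\le\frac12|z|^2+\frac12|\Delta|^2$. So the density of $X$ is at least a positive multiple of the $\mathcal N(0,\Sigma_+)$ density. The ratio $f$ of the latter to the former is therefore positive and bounded. Under $\mathbb P:=f(X)\,\mathbb P^0$, the vector $X$ has law $\mathcal N(0,\Sigma_+)$ and $\zeta_0$ keeps its law.

By martingale representation and Girsanov's theorem, there is an adapted $\psi$ such that $W=W^0-\int\psi\,dt$ is a $\mathbb P$-Wiener process. Föllmer's entropy identity [3] gives $\mathbb E\int_0^T|\psi|^2=2\,\mathbb E\log f(X)<\infty$.

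Finite energy does not bound the peak of $\psi$, so we apply its effect with a delay. Let $\psi^*=0$ on $I_0$. On $I_{i+1}$ let $\psi^*$ be the input of least $L^2$ norm with $\int_{I_{i+1}}\tilde F\psi^*dt=\int_{I_i}\tilde F\psi\,dt$. The normal form (2) applies to $\tilde F$ as well, and turns this equation into

$$\int_1^2e^{-\tilde\Lambda\sigma}\tilde b_{i+\sigma}\bar\psi^*_{i+\sigma}\,d\sigma=\int_0^1e^{-\tilde\Lambda\sigma}\tilde b_{i+\sigma}\bar\psi_{i+\sigma}\,d\sigma.$$

The Gramians on the left are invertible and converge to an invertible matrix. Hence

$$\sup_{[i+1,i+2)}|\bar\psi^*|^2\le C\int_i^{i+1}|\bar\psi|^2.$$

In particular $\bar\psi^*\to0$ a.s. and $\mathbb E\int_0^T|\psi^*|^2<\infty$.

Under $\mathbb P$, drive (1) by $W$ and by $u=-F'G^{-1}Z+v^0+\psi^*$. Because $f$ is bounded, (20) gives $\mathbb E\int_0^\tau|\bar v|^2=O(\tau^a)$, and $u$ is admissible. Since $\int_0^T\tilde F(\psi^*-\psi)\,dt=0$, equation (6) gives $\tilde R_t\to X$. By Proposition 1(i) and (6), $\zeta_t\to(X,0)$ a.s. Thus $u$ is feasible, and $u\in\mathcal U_a$ by Proposition 1(iii).

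The difference $\tilde Y-\tilde Y^0$ is the response of a stable filter to $\bar\psi^*-\bar\psi\in L^2$, so it tends to zero. Therefore $\bar u=\bar v^0-b'\tilde Y^0+o(1)$, and (21) bounds the peak.

*Step 4: adaptedness to $(\zeta_0,W)$.* Let $[t_1,t_2]$ correspond to one sampling interval. Let the rows of $\varphi$ form a basis of the span of the rows of $\tilde F$ and of $s^{-1/2}I_m$, and put $\xi_t=\int_{t_1}^t\varphi\,dW^0$. The vector $X$ depends on the noise in this interval only through $\xi_{t_2}$. By analyticity, $\xi_{t_2}-\xi_t$ is a nondegenerate Gaussian vector under $\mathbb P^0$ for $t<t_2$.

Hence $\mathbb E^0[f(X)\mid\mathcal F_t]=g(t,\xi_t)$ on $[t_1,t_2)$, where $g$ is positive, smooth and determined by $\mathcal F_{t_1}$. It follows that $\psi=\varphi'\nabla\log g(t,\xi)$ and

$$d\xi=\varphi\big(\varphi'\nabla\log g(t,\xi)\,dt+dW\big).$$

The drift is locally Lipschitz and the noise is additive. So $\xi$, $\psi$ and $W^0$ on this interval are causal functions of $\mathcal F_{t_1}$ and $W$. By induction, $u$ is a causal function of $(\zeta_0,W)$ and can be used on the original space. ∎

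The next statement locates the bridge. Its proof is in the Appendix.

**Proposition 6.** *The bridge satisfies $J_t(\hat u)=\kappa\tau+O(1)$ and $\gamma(\hat u)=\beta$ a.s.*

**Theorem 2.** *Let Assumption 1 hold, let $\Sigma_T$ be singular, and let $0\le a\le1$.*

1. *Every $u\in\mathcal U_a$ has $\gamma(u)\ge\Gamma(a)$ a.s. For every $\varepsilon>0$, some $u\in\mathcal U_a$ has $\gamma(u)\le\Gamma(a)+\varepsilon$ a.s.*
2. *The same holds for the class of all feasible controls, with the constant $\Gamma(1)$. It satisfies $\frac12\sqrt{2r-1}\le\Gamma(1)\le\beta/2$.*
3. *For $a\le\frac12$,*
$$\Gamma(a)=\beta\sqrt{1-a}.$$
4. *For $a>\frac12$,*
$$\Gamma(a)\le\frac\beta2\big(\sqrt a+\sqrt{1-a}\big),$$
*with equality if and only if $\beta^2=2r-1$. This condition holds if $\Sigma_T$ has corank one, and also if $B(T)'$ is injective on $\ker\Sigma_T$.*

*Proof.* Items 1 and 2 follow from Propositions 4 and 5 and from (12). The number $\frac12(\sqrt a+\sqrt{1-a})$ exceeds $\sqrt{1-a}$ exactly when $a>\frac12$. So (15) and Proposition 2 give item 3 and the equivalence in item 4.

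In the two special cases all the $r_i$ are equal. In the second, this is because $F(T)$ has full row rank. Then $\Lambda=(r-\frac12)I$, and (3) gives $bb'=(2r-1)I$. ∎

**Remark 2.** No feasible control is $O((T-t)^{-1/2})$, even on an event of positive probability. When $\beta^2=2r-1$, the curve $\Gamma(a)/\beta$ does not depend on the system or the marginals. It falls from $1$ to $\frac12$ and has a corner at $a=\frac12$.

Call a control *linear* if $u_t$ is a deterministic affine function of $\zeta_0$ plus a Wiener integral over $[0,t]$ with a deterministic kernel. This includes every linear state feedback whose gain is deterministic and locally bounded on $[0,T)$.

**Theorem 3.** *Let Assumption 1 hold and let $\Sigma_T$ be singular. If $m=1$ or $k=1$, then every feasible linear control has $\gamma(u)\ge\beta$ a.s., whatever its energy.*

The proof is in the Appendix.

## VI. Example

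Consider the inertial particles of [1]. The first coordinate of the state is the position, the second is the velocity, and both control and noise act on the velocity. Here $B_T(t)=(s,1)'$, and $\beta^2=\kappa$ because $m=1$. Theorem 2 gives the following values.

| Variables with zero final variance | $r_i$ | $\kappa$ | Peak of the bridge | Infimum of the peak |
|---|---|---|---|---|
| velocity | $1$ | $1$ | $1$ | $1/2$ |
| position | $2$ | $3$ | $\sqrt3$ | $\sqrt3/2$ |
| both | $1,2$ | $4$ | $2$ | in $(0.89,1)$ |

The first row is the case simulated in [1]. There, extra energy $O(\sqrt\tau)$, which is negligible beside the energy $\tau$ of the bridge, already lowers the infimum of the peak to $1/\sqrt2$.

In the last row $\beta^2=4>2r-1$, so the peak can be more than halved. For the lower bound apply (14) to a multiple of $\phi(\sigma)=e^{-\sigma/2}(e^{-\sigma}-\frac19)$. It has $\|\phi\|_2=\sqrt{19}/9$ and $\|\phi\|_1=44/81$, so $\nu\ge9\sqrt{19}/44>0.89$.

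In all three rows, Theorem 3 shows that no linear control has a smaller peak than the bridge.

## VII. Concluding Remarks and Future Directions

For controllable analytic systems we have found the least pathwise growth of a control that reaches a singular covariance, and its exact trade-off with energy.

Several points remain open. When $a>\frac12$ and $\beta^2>2r-1$, the constant is characterized by (15), but we have no closed form for it. We have not shown that the infimum is attained for $a>0$. Our upper bounds hold from a random time onward, and an integral test for deterministic envelopes would refine them. Finally, [1] allows merely continuous coefficients. For these the normal form (2) can fail, and the proper scale may be different.

## Appendix

### A. Proof of Proposition 1

(i) The second form of (5) is exponentially stable, so $Y$ grows at most polynomially. We have $d(Y-\tilde Y)=-\Lambda'(Y-\tilde Y)\,d\tau+d\mathcal R$, where

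$$d\mathcal R=(bb'-b_\tau K_\tau)Y\,d\tau+(b_\tau-b)(\bar v\,d\tau+d\bar W).$$

Both coefficients are $O(e^{-\tau})$, so $\mathcal R$ converges a.s. Integration by parts gives $Y-\tilde Y\to0$. The last claim follows from $\bar u=\bar v-K_\tau Y$.

(ii) On the stated event, $Z_t=Z_0+\int_0^tF(u\,dt+dW)$ converges a.s., and feasibility makes the limit zero. So $Z_t=-\int_t^TF(u\,dt+dW)$. Multiplying by $D(t)$ gives (9).

(iii) By Itô's formula, the drift of $Z'G^{-1}Z$ is $|v|^2-|u|^2+\operatorname{trace}(F'G^{-1}F)$. The last term integrates to $\kappa\tau+O(1)$. This proves (10) and the "if" part.

Conversely, let $u\in\mathcal U_a$. Then $J_t(u)=O(\tau)$, so $\mathbb E\int_0^T|u|\,dt<\infty$. By (9),

$$\mathbb E|Y_\tau|^2\le C+C\int_\tau^\infty e^{-(\sigma-\tau)/2}\,\mathbb E|\bar u_\sigma|^2d\sigma.$$

The integral of the right side over $[N,2N]$ is $O(N)$. Hence each such interval contains a time at which $\mathbb E[Z'G^{-1}Z]\le C$. Evaluating (10) there gives $\mathbb E\int_0^N|\bar v|^2=O(N^a)$. ∎

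### B. Proof of Proposition 6

Express $\Pi$, $H$ and $\Sigma$ in the coordinates $\xi=\Phi(T,t)\zeta$. Then $\hat u=-B_T'p$ with $p=\Pi\xi$, and $\dot\Pi=\Pi B_TB_T'\Pi$. Along solutions of $\dot\xi=-B_TB_T'\Pi\xi$, both $p$ and $\xi-Mp$ are constant. So the $n$-dimensional space

$$\mathcal L=\{(\xi-M(t)p,\ p):\ p=\Pi(t)\xi\}$$

does not depend on $t$.

Take $\xi=\Sigma(t)z$, use $\Pi=\Sigma^{-1}-H$, and let $t\nearrow T$. This shows that $(\Sigma_Tz,\ z-H(T)\Sigma_Tz)\in\mathcal L$ for all $z$. By dimension, these vectors exhaust $\mathcal L$. Consequently $p=\Pi(t)\xi$ implies, for some vector $\varrho$,

$$\xi-Mp=(\varrho,0),\qquad p_R=H_0\varrho,\qquad\text{where }H_0:=\Sigma_+^{-1}-H(T)_{RR}.$$

The second block gives $p_Z=G^{-1}(Z-M_{ZR}p_R)$. The first then gives $\tilde R=(I+SH_0)\varrho$. Since $S(t)\to0$, for $t$ near $T$ the bridge has

$$v=-\tilde F'H_0(I+SH_0)^{-1}\tilde R.$$

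By (6), $\tilde R$ solves a linear equation with bounded coefficients near $T$. Therefore $\mathbb E\int_0^T|v|^2<\infty$ and $\bar v\to0$ a.s.

By (5), $\mathbb E|Y_\tau|^2$ is bounded, so (10) gives $J_t(\hat u)=\kappa\tau+O(1)$. By Proposition 1(i), $\sqrt s\,\hat u=-b'\Psi+o(1)$, so $\gamma(\hat u)\le\beta$ by (8). Proposition 4 with $a=0$ gives the reverse inequality. ∎

### C. Proof of Theorem 3

The matrix $b$ has rank one, so $b=\beta p\theta'$ for unit vectors $p$ and $\theta$. Write $\bar u_\tau=\alpha_\tau+\int_0^\tau\mathcal K(\tau,\sigma)\,d\bar W_\sigma$, with $\alpha_\tau$ affine in $\zeta_0$.

Suppose that $\mathbb P(\gamma(u)<c)>0$ with $c<c_1<\beta$. By Fubini's theorem there are an event $E$ of positive probability and a set $\mathcal T$ of full measure in some half-line such that, for each $\tau\in\mathcal T$, $|\bar u_\tau|\le c\ell_\tau$ a.s. on $E$. Since $\bar u_\tau$ is Gaussian,

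$$\int_0^\tau\|\mathcal K(\tau,\sigma)\|^2d\sigma\le\mathbb E|\bar u_\tau|^2\le C\log\tau\qquad(\tau\in\mathcal T).\tag{22}$$

Thus (9) holds in $L^2$. Identifying the coefficient of $d\bar W_\sigma$ in (9) at time $0$ gives, for a.e. $\sigma$,

$$b_\sigma+\int_\sigma^\infty e^{-\Lambda(\tau-\sigma)}b_\tau\mathcal K(\tau,\sigma)\,d\tau=0.$$

Let $L=\log N$. Replace $b_\sigma$ and $b_\tau$ by $b$, and the upper limit by $\sigma+L$. By (3), (22) and Cauchy–Schwarz, the squared error integrated over $\sigma\in[N,2N]$ is $O(e^{-L/2}N\log N)=o(N)$. Multiply by $p'$ and use $|b'p|=\beta$ and $\|\phi_p\|_2=1$. Another application of Cauchy–Schwarz gives

$$(\beta^2-o(1))N\le\int_N^{2N+L}\varsigma_\tau^2\,d\tau,\qquad\varsigma_\tau^2:=\int_{\tau-L}^\tau|\theta'\mathcal K(\tau,\sigma)|^2d\sigma.$$

By (22), $\varsigma_\tau^2\le C\log N$ a.e. on this range. So the set where $\varsigma_\tau\ge c_1$ has measure at least $N/(C\log N)$. It contains at least $N/(C\log^2N)$ points of $\mathcal T$ at mutual distance at least $L$.

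At each such point, given $\mathcal F_{\tau-L}$, the variable $\theta'\bar u_\tau$ is Gaussian with variance at least $c_1^2$. Whatever its conditional mean, its modulus exceeds $c\ell_\tau$ with conditional probability at least $N^{-c^2/c_1^2-o(1)}$. Successive conditioning yields

$$\mathbb P(E)\le\exp\big(-N^{1-c^2/c_1^2-o(1)}\big)\to0,$$

a contradiction. ∎
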